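# Optimal Control of Multi-phase Stokes Flow without Higher Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Lu derived optimality systems for the two-dimensional Stokes equations with a transported viscosity, regularized by artificial diffusion, and analyzed the limit of vanishing diffusion. These results are given a shorter proof which uses only weak solutions. The domain is bounded and Lipschitz, the initial velocity has finite energy, and the initial viscosity lies between two positive constants. For positive diffusion, one maximum norm estimate replaces the higher regularity theory and the Lagrange multiplier theorem, and it also gives uniqueness of the state. For controls in $L^2(0,T;V^*)$, the optimal values converge as the diffusion vanishes, even when the cubic gradient penalty of Kunisch and Lu is omitted.

*Key words and phrases.* variable viscosity, optimality system, artificial diffusion, weak solution, duality.

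## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $Q=(0,T)\times\Omega$. This paper concerns the problem

$$\min J(\eta,u)=\frac12\|\eta-\tilde\eta\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

under the constraints

$$\begin{cases}
y_t-\operatorname{div}(\eta\nabla y)+\nabla p=u,\quad \operatorname{div}y=0,\\
y|_{\partial\Omega}=0,\quad y(0)=y_0,\\
\eta_t-\epsilon\Delta\eta+y\cdot\nabla\eta=0,\\
\eta(0)=\eta_0^\epsilon,\quad \eta|_{\partial\Omega}=m\ \text{ if }\epsilon>0.
\end{cases}\tag{1.2}$$

The unknowns are the velocity $y$, the pressure $p$ and the viscosity $\eta$, which the force $u$ is to steer towards a target $\tilde\eta$. For $\epsilon=0$ the system models immiscible fluids [12]. Kunisch and Lu [9] added the diffusion $\epsilon>0$ in order to justify first order conditions. Their main result, [9, Theorem 4.9], is that for $\epsilon>0$ an optimal control satisfies $\alpha u=z$, where $(z,\xi)$ is a weak solution of

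$$\begin{cases}
-z_t-\operatorname{div}(\eta\nabla z)+\xi\nabla\eta+\nabla q=0,\quad \operatorname{div}z=0,\\
-\xi_t-\epsilon\Delta\xi-y\cdot\nabla\xi+\nabla y:\nabla z=-(\eta-\tilde\eta)
\end{cases}\tag{1.3}$$

with zero boundary and terminal values. They complement it with results on existence and on the limit $\epsilon\to0^+$.

The difficulty is that $\nabla y:\nabla z$ is merely integrable in the energy class. In [9] this is overcome by passing to strong solutions. That requires a time-differentiated viscosity equation, $H^2$ and pressure estimates for the Stokes system with variable viscosity, a coupled higher order Gronwall argument, and maximal $L^3$ regularity. The constraint is then shown to be differentiable with surjective derivative, and a multiplier theorem is applied.

We avoid all of these steps. An integrable term can be paired with variations of $\eta$ as soon as these are bounded, and we show that for $\epsilon>0$ and equal initial data

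$$\|\hat\eta-\eta\|_{L^\infty(Q)}\le C_\epsilon\|\hat y-y\|_{L^2(V)\cap H^1(V^*)}. \tag{1.4}$$

The proof applies the Cauchy–Schwarz inequality with a solution of the scalar adjoint equation as weight. By (1.4) the state is a locally Lipschitz function of the control, and (1.3) follows by comparing costs.

Section 3 proves (1.4), together with the existence and convergence results [9, Theorems 3.1 and 3.2]. Section 4 proves the main theorem, Theorem 4.3, without the hypotheses $y_0\in V$ and $\eta_0^\epsilon\in H^2$ used in [9]. Section 5 treats controls in $L^2(V^*)$ and contains the convergence of the optimal values, [9, Theorem 5.6]. The estimates for second derivatives in [9], such as Theorem 4.7 there, are the step that we bypass. They are neither used nor reproved.

Several ingredients come from earlier work. From [9] we keep the use of Schauder's theorem, the convergence of norms as $\epsilon\to0^+$, and the idea of freezing the velocity to bound the optimal values. The commutator argument is due to DiPerna and Lions [4] and the smoothing estimate to Nash [11]. Both are proved below in the form needed. Weighting a dissipation term by an adjoint solution is the device of Evans [5]. Bogachev, Röckner and Shaposhnikov [2] bound the distance between two diffusions by a weighted quadratic distance between their drifts, which is a dual form of our Cauchy–Schwarz step. The comparison in Section 4 is in the spirit of Clarke's exact penalization [3].

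A related control problem with variable density is treated in [1]. Uniqueness for related systems with variable viscosity is studied in [6, 8]. We are not aware of an earlier proof of (1.4), or of a derivation of (1.3) in the energy class.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $L^p(B)$ for $L^p(0,T;B)$. The spaces $H$ and $V$ are the closures in $L^2$ and $H_0^1$ of the smooth, compactly supported, divergence free fields. Both $V$ and $H_0^1$ carry the norm $\|\nabla\cdot\|$. The Stokes operator $\Lambda:V\to V^*$ is given by $\langle\Lambda v,w\rangle=(\nabla v,\nabla w)$. Its eigenfunctions $e_k$, with eigenvalues $\lambda_k>0$, form an orthonormal basis of $H$. Set

$$X=L^2(H_0^1)\cap H^1(H^{-1}),\qquad W=L^2(V)\cap H^1(V^*),$$

$$\|w\|_{W(0,t)}^2=\int_0^t\big(\|\nabla w\|^2+\|w_t\|_{V^*}^2\big)\,ds .$$

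The subspaces with zero initial value are $X_0$ and $W_0$, and $Y=\{y\in W:y(0)=y_0\}$.

Throughout the paper we assume that $\alpha>0$, $\tilde\eta\in L^2(Q)$, $y_0\in H$, and

$$0<m\le\eta_0^\epsilon\le M\ \text{ a.e. for }\epsilon\ge0,\qquad \eta_0^\epsilon\to\eta_0:=\eta_0^0\ \text{ in }L^2(\Omega)\text{ as }\epsilon\to0^+ .$$

Constants $C$ depend only on $\Omega,T,m,M$, and constants $C_\epsilon$ also on $\epsilon$. In particular they never depend on a velocity field. We use the following standard facts, see [7, 10, 13].

* **Ladyzhenskaya, Nash and Hardy inequalities.** For $f\in H_0^1$ and $d=\operatorname{dist}(\cdot,\partial\Omega)$,
$$\|f\|_{L^4}^2\le C\|f\|\|\nabla f\|,\qquad \|f\|^2\le C\|f\|_{L^1}\|\nabla f\|,\qquad \|f/d\|\le C\|\nabla f\|.$$

* **Embeddings.** The spaces $X$ and $W$ embed continuously into $C([0,T];L^2)$ and $L^4(Q)$, and compactly into $L^2(Q)$.

* **Sobolev inequality.** Extension by zero maps $H$ into $L^2(\mathbb R^2)$ and $V$ into $H^1(\mathbb R^2)$. Hence it maps $[H,V]_{1/2}=D(\Lambda^{1/4})$ into $H^{1/2}(\mathbb R^2)\subset L^4(\mathbb R^2)$, that is,
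$$\|v\|_{L^4}^2\le C\sum_k\lambda_k^{1/2}(v,e_k)^2,\qquad v\in V. \tag{2.1}$$

* **Linear Stokes equation.** Let $m\le\eta\le M$ and $u\in L^2(V^*)$. For each initial value in $H$, the equation $y_t-\operatorname{div}(\eta\nabla y)=u$ in $L^2(V^*)$ has a unique solution $y\in W$, and
$$\|y\|_{W(0,t)}\le C\big(\|y(0)\|+\|u\|_{L^2(0,t;V^*)}\big),\qquad 0<t\le T. \tag{2.2}$$

* **Bounded convergence.** If $a^n$ is bounded in $L^\infty(Q)$ and $a^n\to a$ in $L^2(Q)$, then
$$a^nf\to af\ \text{ in }L^2(Q)\quad\text{for every }f\in L^2(Q). \tag{2.3}$$
Consequently $a^nf^n\rightharpoonup af$ whenever $f^n\rightharpoonup f$ in $L^2(Q)$.

## 3. Existence, Stability and Convergence for the Regularized System

A *solution* of (1.2) is a pair $(\eta,y)$ with $y\in Y$, $\eta\in L^\infty(Q)\cap H^1(H^{-1})$ and $\eta(0)=\eta_0^\epsilon$, such that

$$y_t-\operatorname{div}(\eta\nabla y)=u\ \text{ in }L^2(V^*),\qquad \eta_t-\epsilon\Delta\eta+\operatorname{div}(\eta y)=0\ \text{ in }L^2(H^{-1}).$$

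For $\epsilon>0$ we also require $\eta-m\in X$.

**Theorem 3.1** (Fixed $\epsilon$). *Let $\epsilon>0$. For every $u\in L^2(V^*)$, system (1.2) has exactly one solution, and $m\le\eta\le M$. The map $u\mapsto(\eta,y)$ from $L^2(V^*)$ to $L^\infty(Q)\times W$ is Lipschitz on bounded sets.*

**Theorem 3.2** (Vanishing $\epsilon$). *Let $u\in L^2(V^*)$, and let $(\eta^n,y^n)$ solve (1.2) with $\epsilon=\epsilon_n\to0^+$. Along a subsequence, $y^n\to y$ in $L^2(Q)$ and $\eta^n\to\eta$ in $L^p(Q)$ for all $p<\infty$. The limit solves (1.2) with $\epsilon=0$, and $\eta$ is a renormalized solution: for all $b\in C^1(\mathbb R)$, $\phi\in C_c^\infty(\mathbb R^2)$ and $t\in[0,T]$,*

$$\int_\Omega b(\eta(t))\phi=\int_\Omega b(\eta(0))\phi+\int_0^t\!\!\int_\Omega b(\eta)\,y\cdot\nabla\phi. \tag{3.1}$$

In Subsections 3.1–3.3, $\epsilon>0$ is fixed.

### 3.1. Estimates for the Convection-diffusion Equation

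For $y\in W$ define

$$L\phi=\phi_t-\epsilon\Delta\phi+y\cdot\nabla\phi,\qquad L^*\xi=-\xi_t-\epsilon\Delta\xi-y\cdot\nabla\xi .$$

Both operators map $X$ into $L^2(H^{-1})$, because $y\cdot\nabla\phi=\operatorname{div}(\phi y)$ and $\phi,y\in L^4(Q)$. They satisfy Green's formula

$$\int_s^t\big(\langle L\phi,\xi\rangle-\langle L^*\xi,\phi\rangle\big)=(\phi(t),\xi(t))-(\phi(s),\xi(s)).$$

The convection term vanishes when tested with $\phi$, so

$$\|\phi(t)\|^2+\epsilon\int_0^t\|\nabla\phi\|^2\le\|\phi(0)\|^2+\epsilon^{-1}\|L\phi\|_{L^2(H^{-1})}^2. \tag{3.2}$$

This bounds $\phi$ in $L^4(Q)$ and then in $X$, uniformly for the drifts $sy$, $0\le s\le1$. By the method of continuity, starting from the heat equation, $L\phi=f$ has a unique solution in $X$ for given $f\in L^2(H^{-1})$ and $\phi(0)\in L^2$. For bounded data, testing with $(\phi-\kappa)^+$ gives the maximum principle

$$\phi(t)\le\kappa(t):=\|\phi(0)^+\|_{L^\infty}+t\|f^+\|_{L^\infty(Q)} .$$

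The same statements hold for $L^*$, backward in time.

Thus each $y\in W$ determines a unique viscosity $\eta=S_\epsilon(y)\in m+X$ with $L\eta=0$ and $\eta(0)=\eta_0^\epsilon$, and $m\le\eta\le M$. For a second velocity $\hat y\in W$,

$$L\big(S_\epsilon(\hat y)-S_\epsilon(y)\big)=-\operatorname{div}\big(S_\epsilon(\hat y)(\hat y-y)\big), \tag{3.3}$$

and (3.2) yields

$$\|S_\epsilon(\hat y)-S_\epsilon(y)\|_{L^2(Q)}\le C_\epsilon\|\hat y-y\|_{L^2(Q)}. \tag{3.4}$$

For $s<t$, let $\rho(s)=P(s,t)\rho_0$ solve $L^*\rho=0$ with $\rho(t)=\rho_0\in L^2$. Then

$$\|P(s,t)\rho_0\|_{L^1}\le\|\rho_0\|_{L^1},\qquad \|P(s,t)\rho_0\|\le C_\epsilon(t-s)^{-1/2}\|\rho_0\|_{L^1}. \tag{3.5}$$

The first bound is dual to the maximum principle for $L$. For the second, put $N=\|\rho\|^2$ and assume $N(s)>0$. Nash's inequality and the first bound give $N'=2\epsilon\|\nabla\rho\|^2\ge \epsilon N^2/(C\|\rho_0\|_{L^1}^2)$. Integrating $(-1/N)'$ over $(s,t)$ we obtain $1/N(s)\ge\epsilon(t-s)/(C\|\rho_0\|_{L^1}^2)$, as claimed.

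### 3.2. The Maximum Norm Estimate

For $g\in L^\infty(Q)$, let $\xi=Gg\in X\cap L^\infty(Q)$ solve $L^*\xi=g$, $\xi(T)=0$. Duhamel's formula $\xi(s)=\int_s^TP(s,t)g(t)\,dt$ and (3.5) give

$$\|\xi(s)\|_{L^1}\le\|g\|_{L^1(Q)},\qquad \|\xi(s)\|\le C_\epsilon\int_s^T(t-s)^{-1/2}\|g(t)\|_{L^1}\,dt. \tag{3.6}$$

**Lemma 3.3.** *Let $y\in W$, $\eta=S_\epsilon(y)$, $w\in W_0$ and $0<\tau\le T$. If $g\in L^\infty(Q)$ vanishes for $t>\tau$, then*

$$\int_Q|Gg|\,|w|\,|\nabla\eta|\le C_\epsilon\|g\|_{L^1(Q)}\|w\|_{W(0,\tau)} .$$

*Proof.* Since $|Gg|\le G|g|$, we may assume $g\ge0$, so that $\xi=Gg\ge0$. By the Cauchy–Schwarz inequality it suffices to prove

$$\int_Q\xi|\nabla\eta|^2\le C_\epsilon\|g\|_{L^1(Q)},\qquad \int_Q\xi|w|^2\le C_\epsilon\|g\|_{L^1(Q)}\|w\|_{W(0,\tau)}^2. \tag{3.7}$$

Put $\sigma=\eta-m$. Test $L\sigma=0$ with $2\sigma\xi$, test $L^*\xi=g$ with $\sigma^2$, and subtract. The terms $\epsilon\nabla\xi\cdot\nabla(\sigma^2)$ and $\xi\,y\cdot\nabla(\sigma^2)$ cancel, which leaves

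$$2\epsilon\int_Q\xi|\nabla\eta|^2+\int_Qg\sigma^2=\int_\Omega\sigma(0)^2\xi(0)\le M^2\|g\|_{L^1(Q)} .$$

The product rule for $\int_\Omega\sigma^2\xi$ used here follows by mollifying $\sigma,\xi\in X\cap L^\infty(Q)$ in time, since the products converge in $L^2(H_0^1)$ by (2.3). This proves the first bound.

For the second, Duhamel's formula and (3.5) give

$$\int_Q\xi|w|^2\le C_\epsilon\int_0^\tau\|g(t)\|_{L^1}\int_0^t(t-s)^{-1/2}\|w(s)\|_{L^4}^2\,ds\,dt. \tag{3.8}$$

Write $w=\sum_k a_ke_k$ and $E_k=\int_0^\tau(\lambda_ka_k^2+\lambda_k^{-1}|a_k'|^2)$, so that $\sum_kE_k=\|w\|_{W(0,\tau)}^2$. Since $a_k(0)=0$, we have $a_k(s)^2=2\int_0^sa_ka_k'\le E_k$ for $s\le\tau$. The weight $\lambda_k^{1/2}(t-s)^{-1/2}$ is at most $\lambda_k$ where $t-s\ge1/\lambda_k$, and its integral over $0<t-s<1/\lambda_k$ equals $2$. Hence

$$\int_0^t\lambda_k^{1/2}(t-s)^{-1/2}a_k(s)^2\,ds\le3E_k,\qquad t\le\tau .$$

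Summing over $k$ and using (2.1), we bound the inner integral in (3.8) by $C\|w\|_{W(0,\tau)}^2$. This proves (3.7). $\square$

**Lemma 3.4.** *Let $y\in W$, $\eta=S_\epsilon(y)$ and $w\in W_0$. Then*

$$\|S_\epsilon(y+w)-S_\epsilon(y)\|_{L^\infty((0,\tau)\times\Omega)}\le C_\epsilon\|w\|_{W(0,\tau)},\qquad 0<\tau\le T. \tag{3.9}$$

*The quotients $\theta^s=(S_\epsilon(y+sw)-\eta)/s$ are bounded in $L^\infty(Q)$. As $s\to0$ they converge in $L^2(Q)$ to a function $\theta\in L^\infty(Q)$ which satisfies*

$$\int_Qg\theta=-\int_Q(Gg)\,w\cdot\nabla\eta\qquad\text{for all }g\in L^\infty(Q). \tag{3.10}$$

*Proof.* By (3.3), $L\theta^s=-\operatorname{div}(S_\epsilon(y+sw)w)$. By (3.4) and (2.3), the right side tends to $-\operatorname{div}(\eta w)=-w\cdot\nabla\eta$ in $L^2(H^{-1})$. So (3.2) shows that $\theta^s$ converges in $L^2(Q)$ to the solution $\theta\in X_0$ of $L\theta=-w\cdot\nabla\eta$. Green's formula gives (3.10).

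Let $g\in L^\infty(Q)$ vanish for $t>\tau$, and apply (3.10) and Lemma 3.3 at each point $y+sw$. The function $s\mapsto\int_Qg\,S_\epsilon(y+sw)$ is differentiable, with derivative bounded by $C_\epsilon\|g\|_{L^1(Q)}\|w\|_{W(0,\tau)}$. The mean value theorem and the supremum over $\|g\|_{L^1(Q)}\le1$ give (3.9). Finally, (3.9) with $sw$ in place of $w$ bounds $\theta^s$, and hence $\theta$. $\square$

### 3.3. Proof of Theorem 3.1

Let $K=\{\eta\in L^2(Q):m\le\eta\le M\}$. For $\eta\in K$, let $y(\eta)\in Y$ solve the linear Stokes equation with force $u$. Subtracting two such equations and using (2.2), we get

$$\|y(\hat\eta)-y(\eta)\|_W\le C\|(\hat\eta-\eta)\nabla y(\eta)\|_{L^2(Q)} .$$

By (2.3), the map $\eta\mapsto y(\eta)$ is continuous. Its range is bounded in $W$ and therefore precompact in $L^2(Q)$. By (3.4), $\eta\mapsto S_\epsilon(y(\eta))$ is a continuous map of the closed convex set $K$ into itself with precompact range. Schauder's theorem provides a fixed point, which is a solution of (1.2).

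Now let $(\eta,y)$ and $(\hat\eta,\hat y)$ be any solutions with controls $u$ and $\hat u$. Then $w=\hat y-y\in W_0$ satisfies

$$w_t-\operatorname{div}(\hat\eta\nabla w)=\hat u-u+\operatorname{div}((\hat\eta-\eta)\nabla y).$$

By (2.2) and (3.9), the function $E(t)=\|w\|_{W(0,t)}^2$ obeys

$$E(t)\le C\|\hat u-u\|_{L^2(V^*)}^2+C_\epsilon\int_0^t\|\nabla y(s)\|^2E(s)\,ds .$$

Gronwall's inequality and (3.9) give

$$\|\hat y-y\|_W+\|\hat\eta-\eta\|_{L^\infty(Q)}\le C_\epsilon\exp\big(C_\epsilon\|y\|_W^2\big)\|\hat u-u\|_{L^2(V^*)} .$$

Together with (2.2), this proves uniqueness and the Lipschitz property. $\square$

### 3.4. Proof of Theorem 3.2

**Lemma 3.5.** *For $y\in W$, the problem $\eta_t+\operatorname{div}(\eta y)=0$, $\eta(0)=\eta_0$, has exactly one solution $S_0(y)\in L^\infty(Q)\cap H^1(H^{-1})$. It satisfies (3.1) and takes values in $[m,M]$. If $0\le\epsilon_n\to0$ and $y^n\rightharpoonup y$ in $W$, then $S_{\epsilon_n}(y^n)\to S_0(y)$ in $L^2(Q)$.*

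*Proof.* Let $\eta$ be a bounded solution with any initial value, and extend $\eta$ and $y$ by zero to $\mathbb R^2$. Test the equation with $\phi\min(1,d/\delta)\in H_0^1(\Omega)$, where $\phi\in C_c^\infty(\mathbb R^2)$. The term containing the gradient of the cutoff is bounded by a multiple of $\int_0^T\!\int_{\Omega\cap\{d<\delta\}}|y|/d$, which tends to zero with $\delta$ by Hardy's inequality. So the equation holds on all of $\mathbb R^2$.

Let $k$ be a standard mollifier in space and $\eta_\delta=\delta^{-2}k(\cdot/\delta)*\eta$. Then $\partial_t\eta_\delta+y\cdot\nabla\eta_\delta=r_\delta$, where

$$r_\delta(t,x)=\int\eta(t,x-\delta h)\,\frac{y(t,x)-y(t,x-\delta h)}{\delta}\cdot\nabla k(h)\,dh .$$

The first two factors are bounded in $L^2((0,T)\times\mathbb R^2)$ and converge there to $\eta$ and $(h\cdot\nabla)y$. Hence $r_\delta\to-\eta\operatorname{div}y=0$ in $L^1$. Multiplying by $b'(\eta_\delta)\phi$, integrating and letting $\delta\to0$ gives (3.1). The choice $b(s)=s^2$, $\phi|_\Omega=1$ shows that $\|\eta(t)\|$ is constant. Uniqueness follows by linearity.

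Next suppose $\epsilon_n>0$, and let $\eta$ be the weak-star limit in $L^\infty(Q)$ of a subsequence of $\eta^n=S_{\epsilon_n}(y^n)$. In $L^2(Q)$ we have $\epsilon_n\nabla\eta^n\to0$ by (3.2), and $\eta^ny^n\rightharpoonup\eta y$ because $y^n\to y$ strongly. Thus $\eta^n\rightharpoonup\eta$ in $H^1(H^{-1})$, and $\eta$ solves the transport problem. This proves existence and the bounds, and by uniqueness the whole sequence converges weakly. By (3.2) and conservation of the norm of the solution $\eta-m$,

$$\limsup_n\|\eta^n-m\|_{L^2(Q)}^2\le T\|\eta_0-m\|^2=\|\eta-m\|_{L^2(Q)}^2 .$$

So the convergence is strong. The same argument now covers indices with $\epsilon_n=0$, with conservation of the norm in place of (3.2). $\square$

For $\epsilon\ge0$ define

$$F_\epsilon(y)=y_t-\operatorname{div}(S_\epsilon(y)\nabla y)\in L^2(V^*).$$

System (1.2) says precisely that $y\in Y$, $\eta=S_\epsilon(y)$ and $u=F_\epsilon(y)$.

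**Corollary 3.6.** *Suppose that $\epsilon_n=\epsilon\ge0$ for all $n$, or that $\epsilon_n\to\epsilon=0$. If $y^n\in Y$ and $F_{\epsilon_n}(y^n)$ is bounded in $L^2(V^*)$, then there is $y\in Y$ such that, along a subsequence,*

$$y^n\rightharpoonup y\ \text{ in }W,\qquad S_{\epsilon_n}(y^n)\to S_\epsilon(y)\ \text{ in }L^2(Q),\qquad F_{\epsilon_n}(y^n)\rightharpoonup F_\epsilon(y)\ \text{ in }L^2(V^*).$$

*Proof.* The first limit comes from (2.2), the second from (3.4) or Lemma 3.5, and the third from (2.3). $\square$

Theorem 3.2 is the case $F_{\epsilon_n}(y^n)=u$. The convergence in $L^p(Q)$ follows from $m\le\eta^n\le M$. $\square$

## 4. Optimal Control in $L^2(Q)$

The gradient part of a control is absorbed by the pressure and only increases the cost. We may therefore take $u\in L^2(H)$.

**Problem 4.1.** *Minimize (1.1) over $u\in L^2(H)$ and the solutions of (1.2).*

We denote the infimum by $j^\epsilon$.

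**Theorem 4.2.** *Problem 4.1 has an optimal solution for every $\epsilon\ge0$, and $j^0\le\liminf_{\epsilon\to0^+}j^\epsilon$.*

*Proof.* By Theorems 3.1 and 3.2 the control $u=0$ is admissible, so $j^\epsilon$ is bounded uniformly in $\epsilon$. Along a sequence of bounded cost the controls are bounded in $L^2(H)$. Corollary 3.6 then provides an admissible limit, whose cost is at most the lower limit of the costs along the subsequence. Apply this first to a minimizing sequence, and then to optimal solutions for a sequence $\epsilon_n\to0^+$ which realizes $\liminf j^\epsilon$. $\square$

**Theorem 4.3** (Optimality system). *Let $\epsilon>0$ and let $(\eta,y,u)$ be an optimal solution of Problem 4.1. There is exactly one pair $(z,\xi)$, with $z\in L^2(V)$ and $\xi\in L^r(L^2)$ for all $1\le r<2$, such that the following hold in addition to the primal equations (1.2).*

*Adjoint equations: for all $w\in W_0$, the function $\xi\,w\cdot\nabla\eta$ is integrable and*

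$$\int_0^T\langle w_t,z\rangle+\int_Q\big(\eta\nabla w:\nabla z+\xi\,w\cdot\nabla\eta\big)=0. \tag{4.1}$$

*For all $\phi\in X_0\cap L^\infty(Q)$ such that $L\phi\in L^p(Q)$ for some $p>2$,*

$$\int_Q\xi\,(\phi_t-\epsilon\Delta\phi+y\cdot\nabla\phi)+\int_Q(\nabla y:\nabla z+\eta-\tilde\eta)\,\phi=0. \tag{4.2}$$

*Optimality condition:*

$$\alpha u=z. \tag{4.3}$$

*Proof.* Write $\|\cdot\|_*$ for the norm of $L^2(V^*)$. For $v\in L^2(V^*)$, let $\eta(v)$ be the viscosity given by Theorem 3.1 and put $R(v)=\frac12\|\eta(v)-\tilde\eta\|_{L^2(Q)}^2$. By that theorem, $R$ is Lipschitz on a ball around $u$ in $L^2(V^*)$, say with constant $\ell$.

*Step 1: the multiplier $z$.* Put $z=\alpha u$. For $h\in L^2(H)$ and $s\to0^+$, optimality gives

$$0\le R(u+sh)-R(u)+s\int_Qz\cdot h+O(s^2). \tag{4.4}$$

Taking $\pm h$, we find $|\int_Qz\cdot h|\le\ell\|h\|_*$. Since $L^2(H)$ is dense in $L^2(V^*)$, this means that $z\in L^2(V)$.

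*Step 2: variation of the velocity.* Let $w\in W_0$, and let $\theta^s,\theta$ be as in Lemma 3.4. The control $u^s=F_\epsilon(y+sw)$ produces the viscosity $\eta+s\theta^s$. By Lemma 3.4 and (2.3),

$$\frac{u^s-u}{s}=w_t-\operatorname{div}\big((\eta+s\theta^s)\nabla w+\theta^s\nabla y\big)\ \longrightarrow\ h_0:=w_t-\operatorname{div}(\eta\nabla w+\theta\nabla y) \tag{4.5}$$

in $L^2(V^*)$. Although $u^s$ need not lie in $L^2(H)$, we can compare it with the admissible control $u+sh$:

$$R(u+sh)\le R(u^s)+\ell\|u+sh-u^s\|_*=R(u)+s\int_Q(\eta-\tilde\eta)\theta+s\ell\|h-h_0\|_*+o(s).$$

Insert this into (4.4), divide by $s$ and let $s\to0^+$. Then let $h\to h_0$ in $L^2(V^*)$, which Step 1 permits. We obtain $\int_Q(\eta-\tilde\eta)\theta+\int_0^T\langle h_0,z\rangle\ge0$. Replacing $w$ by $-w$ gives equality, that is,

$$\int_0^T\langle w_t,z\rangle+\int_Q\eta\nabla w:\nabla z=\int_Qg\theta,\qquad g:=-(\nabla y:\nabla z+\eta-\tilde\eta)\in L^1(Q). \tag{4.6}$$

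*Step 3: the multiplier $\xi$.* Choose $g_n\in L^\infty(Q)$ with $g_n\to g$ in $L^1(Q)$, and put $\xi_n=Gg_n$. By (3.6) and Young's convolution inequality, $\xi_n$ converges to some $\xi$ in $L^r(L^2)$ for all $r<2$. By Lemma 3.3, $\xi_n\,w\cdot\nabla\eta$ is a Cauchy sequence in $L^1(Q)$. An almost everywhere convergent subsequence identifies its limit as $\xi\,w\cdot\nabla\eta$. Formula (3.10) and Green's formula read

$$\int_Qg_n\theta=-\int_Q\xi_n\,w\cdot\nabla\eta,\qquad \int_Qg_n\phi=\int_Q\xi_nL\phi .$$

Since $\theta$ and $\phi$ are bounded and $L\phi\in L^p(Q)$ with $p>2$, we can pass to the limit in both. The first identity turns (4.6) into (4.1), and the second gives (4.2).

Finally, (4.3) determines $z$. Then (4.2) determines $\xi$, because by the maximum principle $L\phi$ can be any element of $L^\infty(Q)$. $\square$

**Remark 4.4.** Equations (4.1)–(4.3) are the stationarity conditions for the Lagrangian (4.21) of [9], and $(z,\xi)$ lies in the multiplier space $L^2(H)\times L^{4/3}(Q)$ stated there. All variations used in [9] are admitted. Those of the velocity belong to $W_0$. Those of the viscosity have zero initial and boundary values and belong to $L^3(W^{2,3})\cap W^{1,3}(L^3)$. By the parabolic Sobolev embedding they are bounded and have gradient in $L^{12}(Q)$, so that $L\phi\in L^3(Q)$.

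The term $-\eta\nabla\xi$ in [9] differs from $\xi\nabla\eta$ by a gradient. The signs of $y\cdot\nabla\xi$ and $\eta-\tilde\eta$ in (1.3), and the condition $\xi(T)=0$, are those which the Lagrangian produces. They correct misprints in the system displayed in the report version of [9].

## 5. Optimal Control in $L^2(V^*)$

For $\beta\ge0$ consider the cost

$$J(\eta,y,u)=\frac12\|\eta-\tilde\eta\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(V^*)}^2+\frac\beta3\|\nabla y\|_{L^3(Q)}^3, \tag{5.1}$$

where the last term is absent if $\beta=0$. If $\beta>0$ we assume, as in [9], that some $y\in Y$ has $\nabla y\in L^3(Q)$. Otherwise the cost would be identically infinite.

**Problem 5.1.** *Minimize (5.1) over $u\in L^2(V^*)$ and the solutions of (1.2).*

Equivalently, we minimize $I_\epsilon(y)=J(S_\epsilon(y),y,F_\epsilon(y))$ over the affine space $Y$, with no further constraint. We again denote the infimum by $j^\epsilon$.

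**Theorem 5.2.** *Problem 5.1 has an optimal solution for every $\epsilon\ge0$, and*

$$\lim_{\epsilon\to0^+}j^\epsilon=j^0 .$$

*Proof.* Evaluating $I_\epsilon$ at a fixed $y\in Y$ of finite cost shows that $j^\epsilon$ is bounded uniformly in $\epsilon$. Existence and the inequality $j^0\le\liminf j^\epsilon$ follow from Corollary 3.6 and weak lower semicontinuity of the norms, exactly as in Theorem 4.2.

Let $y^*$ minimize $I_0$. By Lemma 3.5, $S_\epsilon(y^*)\to S_0(y^*)$ in $L^2(Q)$. By (2.3),

$$\|F_\epsilon(y^*)-F_0(y^*)\|_{L^2(V^*)}\le\|(S_\epsilon(y^*)-S_0(y^*))\nabla y^*\|_{L^2(Q)}\to0 .$$

Hence $j^\epsilon\le I_\epsilon(y^*)\to I_0(y^*)=j^0$. $\square$

For $\beta>0$ this contains [9, Theorem 5.6]. There the last product is estimated by Hölder's inequality, which is why the cubic term was needed.

**Theorem 5.3** (Optimality system). *Let $\epsilon>0$ and let $(\eta,y,u)$ be an optimal solution of Problem 5.1. There are $z\in L^2(V)$ and $\xi\in\bigcap_{r<2}L^r(L^2)$ which satisfy $\alpha u=\Lambda z$, equation (4.2), and*

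$$\int_0^T\langle w_t,z\rangle+\int_Q\big(\eta\nabla w:\nabla z+\xi\,w\cdot\nabla\eta+\beta|\nabla y|\nabla y:\nabla w\big)=0 \tag{5.2}$$

*for all $w\in W_0$ with $\beta\nabla w\in L^3(Q)$. If $\beta>0$, then $\xi\in L^2(Q)$, and (4.2) holds for all $\phi\in X_0\cap L^6(Q)$ with $L\phi\in L^2(Q)$.*

*Proof.* Put $z=\alpha\Lambda^{-1}u$. By Lemma 3.4 and (4.5), the function $s\mapsto I_\epsilon(y+sw)$ is differentiable at its minimum point $s=0$. Therefore

$$\int_Q(\eta-\tilde\eta)\theta+\int_0^T\langle h_0,z\rangle+\beta\int_Q|\nabla y|\nabla y:\nabla w=0 .$$

This is (4.6) with one additional term, and Step 3 of the proof of Theorem 4.3 gives (5.2) and (4.2).

If $\beta>0$, then $\nabla y\in L^3(Q)$ and so $g\in L^{6/5}(Q)$. Choose $g_n\to g$ in that space. Since $t^{-1/2}\in L^{3/2}(0,T)$, estimate (3.6) and Young's inequality give $\xi_n\to\xi$ in $L^2(Q)$. The identity $\int_Qg_n\phi=\int_Q\xi_nL\phi$ then passes to the limit for the larger class of $\phi$. $\square$

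**Open Issue.** For controls in $L^2(Q)$, Kunisch and Lu leave open whether the inequality in Theorem 4.2 is an equality. The present argument does not decide this, because the constant in (1.4) is not uniform as $\epsilon\to0^+$.

## References

[1] L. Baňas, M. Klein, A. Prohl, *Control of interface evolution in multiphase fluid flows*, SIAM J. Control Optim. 52 (2014), 2284–2318.

[2] V. I. Bogachev, M. Röckner, S. V. Shaposhnikov, *Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations*, J. Funct. Anal. 271 (2016), 1262–1300.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[4] R. J. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989), 511–547.

[5] L. C. Evans, *Adjoint and compensated compactness methods for Hamilton–Jacobi PDE*, Arch. Ration. Mech. Anal. 197 (2010), 1053–1088.

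[6] A. Giorgini, A. Miranville, R. Temam, *Uniqueness and regularity for the Navier–Stokes–Cahn–Hilliard system*, arXiv:1810.11554.

[7] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[8] Z. He, X. Liao, *On the two-dimensional Boussinesq equations with temperature-dependent thermal and viscosity diffusions in general Sobolev spaces*, arXiv:2107.04489.

[9] K. Kunisch, X. Lu, *Optimal control for multi-phase fluid Stokes problems*, RICAM Report 2008-28; Nonlinear Anal. 74 (2011), 585–599. Theorem and equation numbers refer to the report.

[10] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[11] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. 80 (1958), 931–954.

[12] A. Nouri, F. Poupaud, Y. Demay, *An existence theorem for the multi-fluid Stokes problem*, Quart. Appl. Math. 55 (1997), 421–435.

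[13] R. Temam, *Navier–Stokes Equations*, North-Holland, 1979.
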